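# Multilevel Equilibrium Finding with Abstraction Hierarchies in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving a coarse abstraction first often speeds up equilibrium finding in two-player zero-sum imperfect-information games. In the worst case, however, a strategy handed over once does not improve the asymptotic cost. We show that solving all levels of an abstraction hierarchy simultaneously can do so.

Consider a perfect-recall hierarchy whose level $j$ has strategies of size $n_j$. Suppose level $j$ changes the counterfactual values of level $j-1$ by at most $\delta_j$, in a sense we define, and the change can be simulated as a game with stakes $\delta_j$. We reach expected exploitability $\epsilon$ in time $\sum_j n_j(1+\delta_j^2/\epsilon^2)$, up to factors polynomial in the depth, the number of levels, and the logarithm of the size. We also give a deterministic version for card abstractions.

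The main application is to games with a fixed number of stages and Lipschitz payoffs and chance densities that can be evaluated pointwise. With $d_0$ continuous public coordinates (cards or bet sizes) and at most $d$ continuous private coordinates per player, the running time is $\tilde O(\epsilon^{-d_0-\max\{d,2\}})$. For $d\ge2$ this is nearly linear in the size of the output strategy, and it is worst-case optimal up to logarithmic factors.

## Introduction

Large imperfect-information games are usually solved with two tools. *Abstraction* merges similar situations to obtain a smaller game. An iterative algorithm, such as Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2007) or a sampled variant (Lanctot et al. 2009), then approximates an equilibrium. High accuracy is paid for twice: the abstraction must be larger, and the algorithm must run for more iterations.

Brown and Sandholm (2016) proposed shifting part of this work to a coarser abstraction. They showed how to reconstruct regrets from a strategy profile in one traversal, and they observed faster convergence in poker when that profile came from a small abstract game. Refining an abstraction during a run has the same motivation (Brown and Sandholm 2015). Their theorem says that a valid warm start preserves the convergence bound. It leaves open whether coarse abstractions can reduce the asymptotic cost of solving the full game. The theory of abstraction with bounds (Kroer and Sandholm 2014; 2015) concerns a different quantity, the quality of the abstract solution.

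We show that coarse abstractions can reduce this cost by a polynomial factor. Each player keeps a separate strategy at every level of a hierarchy. The strategies at level $j$ play only for the *difference* between the payoffs of levels $j$ and $j-1$. Auxiliary players, called auditors, try to tell adjacent levels apart and collect a fine when they succeed. We prove that fines proportional to the remaining abstraction error suffice. Every large strategy then plays only for small stakes, so it needs few updates.

Without a hierarchy, the optimal number of simulated plays is $\tilde\Theta(n/\epsilon^2)$ for strategies of size $n$ and fixed depth (Bai et al. 2022; Fiegel et al. 2023). Theorem 1 replaces $n$ in this bound by $\sum_j n_j\delta_j^2$, given simulators for the differences between levels, and it bounds running time as well as samples. For the Lipschitz games described above with $d\ge2$, the single-level bound is $\tilde O(\epsilon^{-d_0-d-2})$ and ours is $\tilde O(\epsilon^{-d_0-d})$. For comparison, if both players have $d$ private coordinates, one traversal of the discretized game costs $\Theta(\epsilon^{-d_0-2d})$.

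Several ingredients come from earlier work. Spending less effort on finer levels is the principle of multigrid (Brandt 1977; Chow and Tsitsiklis 1991), multilevel Monte Carlo (Giles 2008), and algorithmic chaining (Cesa-Bianchi et al. 2017). The closest results for saddle-point problems are sliding methods, which evaluate a small operator less often than a large one (Lan and Ouyang 2021). Kovalev and Borodich (2024) handle $L$ operators at the price of a factor $6^L$. These methods still update a full-size iterate at every step, whereas our coarse steps touch only coarse strategies. Combining a penalty with a final rounding step follows work on optimal transport (Altschuler, Weed, and Rigollet 2017; Jambulapati, Sidford, and Tian 2019). We need a rounding that respects the order in which information arrives and does not amplify errors from one level to the next.

We first give notation and define hierarchies. We then present the reduction and the main theorems, followed by the two algorithms and the application to continuous games. The appendix contains the proofs.

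## Background and Notation

We consider two-player zero-sum games with perfect recall in sequence form (von Stengel 1996). Each player has a finite *decision tree* whose internal nodes are *decision nodes* or *observation nodes*. A leaf records everything the player saw and did.

A *strategy* $x$ assigns nonnegative numbers to the nodes, with value 1 at the root. The values of the children of a decision node sum to the value of that node. Each child of an observation node has the value of its parent. An *environment* $e$ is defined in the same way with the two node types exchanged, and it describes the behavior of chance and the opponent. Node $v$ is reached with probability $e(v)x(v)$, so
$$\sum_s e(s)x(s)=1. \tag{1}$$
Sums over $s$, inner products, and matrix products always range over leaves.

Player 1's expected payoff is $x^\top Ay$. The *exploitability* of $(x,y)$ is $\max_{x'}x'^\top Ay-\min_{y'}x^\top Ay'$. A *traversal* computes $Ay$ and $A^\top x$.

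A *simulator with stakes $\delta$* for a matrix $E$ runs one play of some perfect-recall game on the two decision trees. It returns a payoff in $[-\delta,\delta]$ whose expectation is $x^\top Ey$ for all strategies $x,y$. Real arithmetic, exponentials, logarithms, and uniform random draws have unit cost.

Given a positive environment $\mu$ and leaf scores $\phi(s)$, extend the scores upward by
$$\phi(v)=\begin{cases}\ln\sum_c \exp\phi(c)&\text{at decision nodes,}\\ \sum_c \frac{\mu(c)}{\mu(v)}\phi(c)&\text{at observation nodes,}\end{cases} \tag{2}$$
where $c$ ranges over the children of $v$. The *soft strategy* $x^\phi$ chooses $c$ at decision node $v$ with probability $\exp(\phi(c)-\phi(v))$. This is a dilated-entropy response (Hoda et al. 2010). If all $m$ leaves have score zero, induction gives $\phi(\mathrm{root})\le\ln m$.

### Abstraction Hierarchies

An *abstraction* of a decision tree is a map $\pi$ onto another decision tree. It preserves the root, the leaves, and the node types, and it maps the children of each $v$ onto the children of $\pi(v)$. It may merge actions as well as observations.

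At an observation node, each group of children with the same image carries a positive probability distribution, such as the distribution of cards within a bucket. Let $w(v)$ be the product of these probabilities on the path to $v$. Strategies *project* and environments *lift* by
$$(Px)(\bar v)=\sum_{v:\,\pi(v)=\bar v}w(v)x(v),\qquad e(v)=w(v)\,\bar e(\pi(v)).$$
Checking the two node types shows that $Px$ is a strategy and $e$ is an environment. We write $P$ for either player's projection at any level.

A *hierarchy* consists of games $G_1,\dots,G_L$ with matrices $A_1,\dots,A_L$, where the trees of $G_{j-1}$ are abstractions of those of $G_j$. The game to be solved is $G_L$. The trees and maps are given explicitly. Let $n_j\ge2$ be the number of nodes in the larger tree of $G_j$, let $n=n_L$, and let $H$ bound the depth. The *corrections* are
$$E_1=A_1,\qquad E_j=A_j-P^\top A_{j-1}P .$$

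An environment is *regular* if it is obtained from a level-1 environment by repeated lifting. We use one symbol for all of its levels. The hierarchy has *errors* $\delta_1\ge\dots\ge\delta_L>0$ if, for every $j$ and every level-$j$ strategy $y$ of Player 2, some regular environment $e$ satisfies
$$|(E_jy)(s)|\le\delta_j\,e(s)\quad\text{for all leaves }s, \tag{3}$$
and the same holds with the players exchanged.

Thus $\delta_1$ can be any bound on the payoffs of $G_1$. For $j\ge2$, condition (3) says that refinement changes counterfactual values by at most $\delta_j$ per unit of reach probability. Merging similar private cards or similar hidden actions gives small errors, as Corollary 1 illustrates. Merging events that both players observe generally does not.

## Multilevel Algorithm

The simplest way to use an abstraction is to solve it, pass on the solution, and discard the abstract game. This can fail even when the abstraction is very accurate.

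**Proposition 1.** *Let $M$ be a matrix game with entries in $[-1,1]$ and let $0<\epsilon\le1$. There is a matrix game $G$, with an abstraction whose payoffs are wrong by at most $4\epsilon$, such that:*

1. *The abstraction has a unique equilibrium. It does not depend on $M$ and has exploitability $4\epsilon$ in $G$.*
2. *Two traversals of $M$ simulate a traversal of $G$.*
3. *A profile of exploitability at most $\epsilon$ in $G$ yields one of exploitability at most $4\epsilon$ in $M$.*

Deterministic algorithms that access a large matrix game only through traversals need $\tilde\Omega(\epsilon^{-2/3})$ of them in the worst case (Kornowski and Shamir 2026). By Proposition 1, this remains true after a warm start that is within a factor of four of the target. We therefore keep the coarse games in use throughout the run.

If $x_{j-1}=Px_j$ and $y_{j-1}=Py_j$ for every $j\ge2$, the corrections telescope:
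$$x_L^\top A_Ly_L=\sum_j x_j^\top E_jy_j. \tag{4}$$
Maintaining these constraints would make every coarse update change the finest strategy. We replace them by fines.

A *test* at level $j-1$ is a leaf vector $a(s)=e(s)\lambda(s)$, where $e$ is an environment and $\lambda(s)\in[0,1]$. It represents an auditor who supplies observations according to $e$ and raises a flag at leaf $s$ with probability $\lambda(s)$. Set
$$\rho_j=2H\sum_{i\ge j}\delta_i\le2HL\delta_j .$$
The *split game* has payoff $U=\sum_jU_j$, where $U_1=x_1^\top E_1y_1$ and, for $j\ge2$,
$$U_j=x_j^\top E_jy_j-\rho_j\langle a_j,Px_j-x_{j-1}\rangle+\rho_j\langle b_j,Py_j-y_{j-1}\rangle. \tag{5}$$
The maximizing team chooses the strategies $x_j$ and the tests $b_j$. The minimizing team chooses the strategies $y_j$ and the tests $a_j$. No constraint links different variables. The auditors may be limited to subsets of the tests, provided they can use every $\lambda$ with every regular environment needed in (3).

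**Lemma 1.** *From a profile of the split game in which all $x_j,y_j$ are positive, one can compute in time $O(\sum_jn_j)$ a profile of $G_L$ whose exploitability is no larger.*

All the terms of $U_j$ have stakes at most $\rho_j$ and involve trees of size $O(n_j)$. This leads to our main result.

**Theorem 1.** *Suppose a hierarchy has errors $\delta_j$ and each $E_j$ has a simulator with stakes $\delta_j$. For every $\epsilon>0$, a randomized algorithm outputs an explicit profile of $G_L$ with expected exploitability at most $\epsilon$. It uses at most*
$$T=O\Big(1+H^2L^4\log n\sum_{j=1}^L\frac{n_j\delta_j^2}{\epsilon^2}\Big)$$
*simulator calls. Outside the simulators it uses $O(\sum_jn_j+TH\log(nL))$ time and $O(\sum_jn_j)$ memory.*

In this model, the term $n_j\delta_j^2/\epsilon^2$ is necessary in the worst case whenever $\delta_j/\epsilon$ exceeds an absolute constant. To see this, give Player 1 a single decision with $m\ge2$ actions at level $j$, and give Player 2 no moves. Let $E_j$ pay $\delta_j$ times a Bernoulli reward, and let all other corrections vanish. For small $\gamma$, finding a $\gamma$-optimal arm among $m$ Bernoulli arms with a sufficiently small constant failure probability takes $\Omega(m/\gamma^2)$ expected samples (Mannor and Tsitsiklis 2004). Markov's inequality gives the claim with $\gamma=O(\epsilon/\delta_j)$.

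For card abstractions, traversals give a deterministic bound that is linear in $\delta_j/\epsilon$.

**Theorem 2.** *Suppose the hierarchy merges only observations, that is, $\pi$ is one-to-one on the children of each decision node. Let $\mu,\mu'$ be given positive regular environments for the two players, with $\sum_s\mu(s)\le W$ and $\sum_{s'}\mu'(s')\le W$. Suppose $\delta_1\ge\dots\ge\delta_L>0$ satisfy*
$$\sum_{s'}|E_j(s,s')|\le\delta_j\mu(s),\qquad\sum_s|E_j(s,s')|\le\delta_j\mu'(s') \tag{6}$$
*for all leaves. Then a deterministic algorithm reaches exploitability at most $\epsilon$ in $G_L$ using*
$$T_j=O\big(1+HL^2(W+\log n)\,\delta_j/\epsilon\big)$$
*traversals of each $E_j$ and $O(\sum_jn_jT_j)$ additional time.*

A traversal of $E_j$ requires one traversal each of $G_j$ and $G_{j-1}$. If $\mu$ and $\mu'$ deal cards independently of the betting, $W$ is at most the number of betting sequences, whatever the number of cards.

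## Choosing Which Level to Sample

We now describe the algorithm of Theorem 1, in which all tests are allowed. An auditor's decision tree is the audited player's level-$(j-1)$ tree with the node types exchanged and a final choice, flag or pass, below each leaf. A strategy on this tree gives a test, namely its values on the flag leaves.

For $j\ge2$, the payoff $U_j$ is a sum of five two-player games, which we call *components*.

- The strategies $x_j$ and $y_j$ play in the simulator for $E_j$.
- The auditor $a_j$ plays against $x_j$. It chooses coarse observations, which chance refines using the probabilities of the abstraction, and it sees coarse actions. A flag costs $x_j$ the amount $\rho_j$.
- The auditor $a_j$ plays against $x_{j-1}$. A flag earns $x_{j-1}$ the amount $\rho_j$.
- The auditor $b_j$ plays the corresponding two games against $y_j$ and $y_{j-1}$.

Level 1 has only the first component.

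Each variable is controlled by a learner that plays the soft strategy (2), starting from zero leaf scores. Its environment $\mu$ is *balanced*: at an observation node, it picks a child in proportion to the number of leaves below that child.

In each round we play one component. Each component of level $j$ is selected with probability $r_j=n_j\rho_j^2/Z$, where $Z\le5\sum_jn_j\rho_j^2$ is the normalizing constant. A participant that uses strategy $x$, reaches leaf $S$, and receives payoff $u$ sets
$$\ell=\frac{\rho_j-u}{r_j},\qquad\phi(S)\leftarrow\phi(S)-\ln\Big(1+\frac{\eta\,\ell}{\mu(S)x(S)}\Big), \tag{7}$$
where $\eta=\sqrt{\ln(2n)/(12ZT)}$. The other learners do nothing. After $T$ rounds, we average each learner's strategy over all rounds and apply Lemma 1.

This learner is a variant of Balanced FTRL (Fiegel et al. 2023), with an estimator based on implicit exploration (Neu 2015). We give its analysis because we need a bound in terms of second moments alone.

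## Choosing When to Warm Start Each Level

The algorithm of Theorem 2 uses an observation of Brown and Sandholm (2016): one traversal at the average strategy recovers the payoff vectors accumulated over many iterations. We apply it repeatedly at every level.

Restrict the tests to $a_j=\mu\lambda_j$ and $b_j=\mu'\lambda'_j$, and let $z$ collect all the variables $x_j,y_j,\lambda_j,\lambda'_j$. For vectors on Player 1's leaves, define
$$\|x\|^2=\sum_s\mu(s)x(s)^2,\qquad \mathrm{KL}(x,x')=\sum_s\mu(s)x(s)\ln\frac{x(s)}{x'(s)},$$
and use $\mu'$ for Player 2's leaves. Let $D_j(z,z')$ be the sum of $\mathrm{KL}$ over the strategies in $U_j$, plus half the squared distances between its flag vectors. Writing $z_+$ and $z_-$ for the two teams' variables, define a linear map $F_j$ by
$$\langle F_jz,z'\rangle=U_j(z_+,z'_-)-U_j(z'_+,z_-).$$

Let $T_j$ be the least power of two that is at least $\max\{1,4L\rho_j(W+4\ln n)/\epsilon\}$, and let $T=\max_jT_j$. Level $j$ divides the rounds $1,\dots,T$ into $T_j$ equal blocks. Let $\hat z_{j,k}$ be the average of the variables of $U_j$ over its block $k$. The initial points $\hat z_{j,0}=\hat z_{j,-1}$ consist of zero flag vectors and the soft strategies of zero leaf scores under $\mu$ and $\mu'$.

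If round $t$ lies in block $k_j$ of level $j$, we set
$$z_t=\arg\min_z\sum_j\Big[\big\langle F_j(2\hat z_{j,k_j-1}-\hat z_{j,k_j-2}),z\big\rangle+4\rho_jD_j(z,\hat z_{j,k_j-1})\Big]. \tag{8}$$
Each level is thus restarted from its last two block averages, and no regrets are stored. The extrapolation is the reflection step of Malitsky and Tam (2020). At the end we apply Lemma 1 to the average of the $z_t$.

## Continuous Games

A *Lipschitz game* has a fixed number of stages. At each stage, one coordinate of the play $h$ is chosen from $[0,1]$ or from a fixed finite set. It is fixed in advance whether Player 1, Player 2, or chance chooses it, and whether one player or both see it. Players see their own choices.

Chance draws each of its coordinates from a density, relative to the uniform distribution, that may depend on all earlier coordinates. The densities and the payoff $u(h)$ are bounded, are Lipschitz in the continuous coordinates, and can be evaluated at unit cost.

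Let $d_0$ be the number of continuous public coordinates. Let $d_i$ be the number of continuous coordinates seen only by player $i$, and let $d=\max\{d_1,d_2\}$. The model allows correlated private cards, community cards, sealed bids, and publicly observed continuous bets. A strategy on a grid of spacing $\Theta(\epsilon)$ has size $\Theta(\epsilon^{-d_0-d})$ for the player with the larger tree.

We also allow a *showdown*, provided the players' public moves come from finite sets. In that case $u=u'+u''\,\mathrm{sgn}(h_a-h_b)$, where $u',u''$ are bounded, Lipschitz, and evaluable, and $h_a,h_b$ are continuous chance coordinates private to Players 1 and 2.

Below, constants depend on the number of stages, the finite sets, and the known bounds and Lipschitz constants. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$. Exploitability is measured against all measurable strategies.

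**Corollary 1.** *The following hold for Lipschitz games, including those with a showdown as above.*

1. *An explicit profile with expected exploitability at most $\epsilon$ can be computed in time $\tilde O(\epsilon^{-d_0-\max\{d,2\}})$.*
2. *For all $d_0,d$ with $d_0+d\ge1$, there is an order of moves for which every algorithm with this guarantee needs $\Omega(\epsilon^{-d_0-d})$ evaluations in the worst case. Hence part 1 is optimal up to logarithmic factors when $d\ge2$.*
3. *If all player moves come from finite sets and $d\ge1$, exploitability $\epsilon$ can be reached deterministically in time $\tilde O(\epsilon^{-d_0-d_1-d_2})$. This is the cost of polylogarithmically many traversals of the discretized game.*

## Conclusions and Future Research

We showed that a hierarchy of abstractions can lower the asymptotic cost of equilibrium finding. Each level is charged according to its own size and the error it corrects. For Lipschitz games in which some player has at least two continuous private coordinates, finding an approximate equilibrium costs little more than writing it down.

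The results have limits. Our abstractions have perfect recall, and our applications keep public events at full resolution on every level. Practical poker abstractions often forget information and merge hands across boards, so we make no claim about them, and we have run no experiments. We also make no optimality claim for $d\le1$. Handling such abstractions, and building the hierarchy during the run, are natural next steps.

## Appendix

### Proof of Proposition 1

*Proof.* Define the standard skew-symmetric game on pairs,
$$B\big((i,k),(i',k')\big)=\tfrac12\big(M(i,k')-M(i',k)\big).$$
In $G$, a player may stay out for a fee of $2\epsilon$, or choose a pair. Each pair has a free version and a version with fee $4\epsilon$. Fees are paid to the opponent, and $B$ is played if both players choose pairs. A product with $B$ requires one traversal of $M$, which gives part 2.

The abstraction merges the two versions of each pair and charges the higher fee. There, staying out earns $2\epsilon$ against every pair, so it is the unique optimal strategy. In $G$, each player gains $2\epsilon$ by deviating from it. This gives part 1.

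The value of $G$ is zero, so in a profile of exploitability at most $\epsilon$, Player 1 guarantees $-\epsilon$. Let $m$ be the probability that Player 1 chooses a pair. It is positive, since staying out loses $2\epsilon$ to a free pair. Let $\xi$ be the conditional distribution of the pair.

Against the free version of $\xi$, Player 1 earns at most $-2\epsilon(1-m)$, so $m\ge1/2$. Considering each free pair of the opponent now shows that every entry of $\xi^\top B$ is at least $-2\epsilon$. The two marginals of $\xi$ therefore have exploitability at most $4\epsilon$ in $M$. □

### Lemma 2

Lemma 2 changes a fine strategy so that it has a prescribed projection. It measures the change in a way that passes between levels without loss. For positive strategies $x,x'$ on one tree, define
$$\theta_{x,x'}(v)=\min_{v'\preceq v}\frac{x'(v')}{x(v')},\qquad d_e(x,x')=\sum_se(s)x(s)\big(1-\theta_{x,x'}(s)\big).$$
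The minimum is over the path from the root to $v$, so $0<\theta_{x,x'}\le1$.

**Lemma 2.** *For positive strategies and any environment $e$:*

*(a) $\frac12\langle e,|x-x'|\rangle\le d_e(x,x')\le H\langle e,(x-x')_+\rangle$.*

*(b) $d_e(x,x'')\le d_e(x,x')+d_e(x',x'')$.*

*(c) Given $x$ and a positive strategy $r$ on an abstraction of its tree, one can compute in linear time a positive strategy $x'$ with $Px'=r$ such that $d_e(x,x')\le d_{\bar e}(Px,r)$ whenever $e$ is the lift of $\bar e$.*

*Proof.* (a) By (1), $\frac12\langle e,|x-x'|\rangle=\langle e,(x-x')_+\rangle$. The first inequality follows from $\theta_{x,x'}(s)\le\min\{1,x'(s)/x(s)\}$.

For the second, bound $1-\theta_{x,x'}(s)$ by the sum of $(1-x'(v)/x(v))_+$ over the non-root nodes $v\preceq s$. This gives
$$d_e(x,x')\le\sum_{v\ne\mathrm{root}}e(v)\big(x(v)-x'(v)\big)_+ .$$
The quantity $e(v)(x(v)-x'(v))$ is the sum of the corresponding quantities at the leaves below $v$. Each of the at most $H$ depths therefore contributes at most $\langle e,(x-x')_+\rangle$.

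(b) We have $\theta_{x,x''}\ge\theta_{x,x'}\theta_{x',x''}$ and $x\theta_{x,x'}\le x'$. Hence, at every leaf,
$$x(1-\theta_{x,x''})\le x(1-\theta_{x,x'})+x'(1-\theta_{x',x''}).$$

(c) Write $\theta=\theta_{Px,r}$. It is nonincreasing along paths, and it is unchanged from an observation node to its children. Define the retained mass and the shortfall by
$$k(v)=\theta(\pi(v))x(v),\qquad q(\bar v)=r(\bar v)-\theta(\bar v)(Px)(\bar v)\ge0.$$

We construct $x'\ge k$ from the root down, starting with $x'(\mathrm{root})=1$. At an observation node, copy the value to the children. At a decision node $v$, the mass
$$f(v)=x'(v)-\sum_ck(c)$$
is nonnegative, because $x'(v)\ge k(v)\ge\sum_ck(c)$. Divide it among the children $\bar c$ of $\pi(v)$ in proportion to $q(\bar c)$, or equally if these all vanish. Divide the share of $\bar c$ equally among the children of $v$ that map to it. Let $x'(c)$ be $k(c)$ plus its share. This defines a positive strategy.

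We show $Px'=r$ by induction on depth. The step at an observation node is immediate. If equality holds at a decision node $\bar v$, then
$$\sum_{\pi(v)=\bar v}w(v)f(v)=r(\bar v)-\sum_{\bar c}\theta(\bar c)(Px)(\bar c)=\sum_{\bar c}q(\bar c).$$
Thus $(Px')(\bar c)=\theta(\bar c)(Px)(\bar c)+q(\bar c)=r(\bar c)$.

Finally, $x'(v)/x(v)\ge\theta(\pi(v))\ge\theta(\pi(s))$ for $v\preceq s$. Therefore
$$d_e(x,x')\le\sum_sw(s)\bar e(\pi(s))x(s)\big(1-\theta(\pi(s))\big)=d_{\bar e}(Px,r).\qquad\square$$

### Proof of Lemma 1

*Proof.* Set $x'_1=x_1$. For $j\ge2$, obtain $x'_j$ by applying Lemma 2(c) to $x_j$ with $r=x'_{j-1}$. Let
$$m_j=\max_{a}\langle a,Px_j-x_{j-1}\rangle,$$
where the maximum is over the allowed tests.

Let $e$ be any regular environment needed in (3). Flagging the leaves where $Px_j>x_{j-1}$ shows that $\langle e,(Px_j-x_{j-1})_+\rangle\le m_j$. Parts (c), (b), and (a) of Lemma 2 give
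$$d_e(x_j,x'_j)\le d_e(Px_j,x'_{j-1})\le Hm_j+d_e(x_{j-1},x'_{j-1}).$$
Hence $d_e(x_j,x'_j)\le H\sum_{i=2}^jm_i$ for every such $e$.

Take any strategy $y^*_L$ of Player 2, with successive projections $y^*_j$. By (3) and Lemma 2(a),
$$|(x_j-x'_j)^\top E_jy^*_j|\le2H\delta_j\sum_{i=2}^jm_i .$$
Summing over $j$ and using (4) and the definition of $\rho_i$,
$$x_L'^\top A_Ly^*_L\ge\sum_jx_j^\top E_jy^*_j-\sum_{i\ge2}\rho_im_i .$$
The right side is the value of $U$ when the minimizing team uses the strategies $y_j^*$ and its best tests. Indeed, the terms containing $b_j$ vanish because $Py^*_j=y^*_{j-1}$.

So $x'_L$ guarantees in $G_L$ at least what the maximizing team's profile guarantees in the split game. The symmetric construction gives the corresponding bound for Player 2. Subtracting the two bounds proves the lemma. □

### Lemma 3

Lemma 3 bounds the regret of one learner. We put $\ell=0$ in rounds in which the learner does not play.

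**Lemma 3.** *Consider a learner with $m$ leaves that starts from zero leaf scores, plays the soft strategy $x^t$ in round $t$, and updates its scores as in (7) with losses $\ell\ge0$. Suppose that, conditionally on the past,*
$$\mathbb E[\ell\,\mathbf 1\{S=s\}]=x^t(s)g^t(s),\qquad\mathbb E\Big[\frac{\ell^2}{\mu(S)x^t(S)}\Big]\le V,$$
*where $g^t$ is determined by the past. Then*
$$\mathbb E\max_x\sum_{t=1}^T\langle g^t,x^t-x\rangle\le\frac{2\ln m}{\eta}+\eta VT.$$

*Proof.* Fix a round in which the learner plays. Let $p=\mu(S)x^t(S)$, and let $\Delta(v)$ be the change in $\phi(v)$. At the leaf,
$$1-\exp\Delta(S)=\frac{\eta\ell}{p+\eta\ell}.$$

Let $c$ be the child of $v$ on the path to $S$, and let $\beta$ be its conditional probability under $\mu$ and $x^t$. Then
$$1-\exp\Delta(v)\ge\beta\big(1-\exp\Delta(c)\big).$$
At a decision node this is an equality by (2). At an observation node it follows from $\Delta(v)=\beta\Delta(c)$ and convexity. The probabilities $\beta$ multiply to $p$, so
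$$\Delta(\mathrm{root})\le-\frac{p\,\eta\ell}{p+\eta\ell}\le-\eta\ell+\frac{\eta^2\ell^2}{p}.$$
The final scores therefore satisfy
$$\mathbb E\,\phi(\mathrm{root})\le\ln m-\eta\,\mathbb E\sum_t\langle g^t,x^t\rangle+\eta^2VT. \tag{9}$$

In round $t$, the quantity $\exp(-\phi(s))$ is multiplied by a factor with conditional mean $1+\eta g^t(s)/\mu(s)$. Hence
$$Y(s)=-\phi(s)-\eta\sum_t\frac{g^t(s)}{\mu(s)}$$
satisfies $\mathbb E\exp Y(s)\le1$. Jensen's inequality gives $\mathbb E\max_sY(s)\le\ln m$.

The score of a decision node is at least that of each child. So, for every strategy $x$, (1) and (2) give
$$\phi(\mathrm{root})\ge\sum_s\mu(s)x(s)\phi(s)\ge-\eta\sum_t\langle g^t,x\rangle-\max_sY(s).$$
Maximize over $x$, take expectations, and combine with (9). □

### Proof of Theorem 1

*Proof.* Fix a learner with $m$ leaves. Its balanced environment satisfies
$$\sum_s\frac{e(s)}{\mu(s)}=m\quad\text{for every environment }e. \tag{10}$$
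This follows by induction on subtrees. At a decision node, the leaf counts of the children add. At an observation node with $m_v$ leaves below it, a child with $m_c$ leaves contributes its conditional probability under $e$ times $(m_v/m_c)m_c$.

Condition on the past and on the selection of a level-$j$ component containing this learner. The learner faces some environment $e$, and $0\le\ell\le2\rho_j/r_j$. Also $m\le2n_j$. By (10), the contribution of this component to the second moment in Lemma 3 is at most
$$r_j\Big(\frac{2\rho_j}{r_j}\Big)^2m=\frac{4Zm}{n_j}\le8Z .$$
A learner belongs to at most three components, so we may take $V=24Z$. With our choice of $\eta$, its expected regret is at most $14\sqrt{ZT\ln(2n)}$.

For any strategy $x$, the number $\langle g^t,x\rangle$ is a constant minus the total expected payoff of $x$ in the learner's components against the current opponents. The payoff $U$ is bilinear between the teams, and each team's strategy set is a product. Hence the regrets of all learners sum to $T$ times the exploitability of the average profile in the split game.

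There are at most $4L$ learners, so this exploitability has expectation at most $56L\sqrt{Z\ln(2n)/T}$. Since $Z\le20H^2L^2\sum_jn_j\delta_j^2$, a value of $T$ of the stated order makes it at most $\epsilon$. The averages are positive, so Lemma 1 applies.

It remains to bound the time. Inside each learner, replace every decision node by a balanced binary tree of decisions. This leaves (2) and the soft strategy unchanged on the original nodes, and the depth becomes $O(H\log n)$. Sampling the learner's moves and updating its scores then touch one path. At an observation node, the score is adjusted by the weighted change in one child. Components and refined observations are drawn by binary search in precomputed tables.

We maintain the sums $C(v)=\sum_tx^t(v)$ lazily. Each node stores its own sum and its parent's sum as of its last refresh. While the conditional probability of the connecting edge is unchanged, the node's sum grows by that probability times the growth of the parent's sum. On observation edges the factor is 1, and at the root the sum is the number of rounds so far.

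Before each update, refresh from the root down the nodes on the path and both children of each decision node on it. This covers every edge whose probability changes. One final pass refreshes all nodes. Each round therefore takes $O(H\log(nL))$ time, and initialization, output, and memory are $O(\sum_jn_j)$. □

### Proof of Theorem 2

*Proof.* Strategies have entries at most 1, so (6) implies (3) with the environments $\mu$ and $\mu'$. The restricted tests thus suffice for Lemma 1.

Since only observations are merged, the weights $w$ sum to 1 on each fiber of $\pi$. It follows that $\sum_s\mu(s)$ is the same at every level and, by Jensen's inequality, that $\|Px\|\le\|x\|$. Cauchy–Schwarz and (6) give $|x^\top E_jy|\le\delta_j\|x\|\|y\|$.

Each bilinear term of $U_j$ is therefore bounded by $\rho_j$ times the norms of its two variables, and each variable occurs in at most two terms. Let $\|z\|_j^2$ be the sum of the squared norms of the variables in $U_j$. Then
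$$|\langle F_jz,z'\rangle|\le2\rho_j\|z\|_j\|z'\|_j,\qquad D_j(z,z')\ge\tfrac12\|z-z'\|_j^2. \tag{11}$$
The second inequality uses (1) and the bound $a\ln(a/b)-a+b\ge(a-b)^2/2$ for $a\in[0,1]$ and $b\in(0,1]$.

Telescope $\phi$ along a path drawn from $\mu$ and $x$. Observation edges contribute zero in expectation, and decision edges contribute $\ln x^\phi(s)$. Thus
$$\sum_s\mu(s)x(s)\big(\ln x(s)-\phi(s)\big)=\mathrm{KL}(x,x^\phi)-\phi(\mathrm{root}). \tag{12}$$
With zero leaf scores, this gives $D_j(z,\hat z_{j,0})\le4\ln n+W$ for every feasible $z$.

Problem (8) separates over the variables. By (12), each strategy in its solution is a soft strategy, so it is positive and computable in linear time. Each flag vector is found by clipping to $[0,1]$.

Put $g_{j,k}=F_j(2\hat z_{j,k-1}-\hat z_{j,k-2})$. Each $D_j$ is a Bregman divergence, so optimality in (8) gives, for every feasible $z$,
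$$\sum_j\langle g_{j,k_j},z_t-z\rangle\le\sum_j4\rho_j\big[D_j(z,\hat z_{j,k_j-1})-D_j(z,z_t)-D_j(z_t,\hat z_{j,k_j-1})\big].$$
Average over $t$, grouping the terms of level $j$ by its own blocks. Since $D_j$ is convex in each argument, we may replace $z_t$ by its block average. Let $\Delta_{j,k}=\hat z_{j,k}-\hat z_{j,k-1}$, so that $\Delta_{j,0}=0$. Telescoping and (11) give
$$\sum_j\frac1{T_j}\sum_k\langle g_{j,k},\hat z_{j,k}-z\rangle\le\sum_j\frac{\rho_j}{T_j}\Big[4D_j(z,\hat z_{j,0})-2\|z-\hat z_{j,T_j}\|_j^2-2\sum_k\|\Delta_{j,k}\|_j^2\Big]. \tag{13}$$

We have $F_j\hat z_{j,k}-g_{j,k}=F_j(\Delta_{j,k}-\Delta_{j,k-1})$. Summation by parts and (11) yield
$$\begin{aligned}\sum_k\langle F_j\hat z_{j,k}-g_{j,k},\hat z_{j,k}-z\rangle&=\langle F_j\Delta_{j,T_j},\hat z_{j,T_j}-z\rangle-\sum_k\langle F_j\Delta_{j,k-1},\Delta_{j,k}\rangle\\&\le\rho_j\|z-\hat z_{j,T_j}\|_j^2+2\rho_j\sum_k\|\Delta_{j,k}\|_j^2 .\end{aligned}$$
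Divide by $T_j$, sum over $j$, and add the result to (13). Note that $\langle F_jz',z'\rangle=0$ for every $z'$, and that the block averages of every level average to $\bar z=\frac1T\sum_tz_t$. We obtain
$$U(z_+,\bar z_-)-U(\bar z_+,z_-)\le\sum_j\frac{4\rho_j(4\ln n+W)}{T_j}\le\epsilon .$$
Lemma 1 gives the claimed exploitability.

A variable occurs in at most two of the $U_j$, and it changes only when one of those levels begins a block. Keep its cumulative sum, updating the sum only when the variable changes or an average is needed. A new block of level $j$ then costs one traversal of $E_j$ and $O(n_j)$ other operations. □

### Proof of Corollary 1

*Proof.* Let $f(h)$ be $u(h)$ times the product of the chance densities. Under any strategies, the expected payoff equals the expectation of $f$ when chance instead draws independently and uniformly. We work with that game.

**Discretization.** Choose $L$ so that $2^{-L}$ is a small constant multiple of $\epsilon$. In $G_j$, divide each continuous public coordinate into $2^L$ cells and each continuous private coordinate into $2^j$ cells. Chance is uniform, and the payoff $f_j$ is $f$ at the cell centers, with $\mathrm{sgn}(0)=0$. Then $n_j=O(2^{Ld_0+jd})$.

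A strategy of $G_L$ is used in the continuous game by rounding observations to cells and playing cell centers. Replacing $f$ by $f_L$ changes every expected payoff by $O(2^{-L})$. This also holds with a showdown, because $h_a$ and $h_b$ share a cell with probability $2^{-L}$.

After this replacement, the positions within cells that a deviating player sees are that player's own choices, constants, or independent noise. They affect neither the payoff nor the opponent. Every deviation is therefore equivalent to a mixture of strategies of $G_L$, and it suffices to solve $G_L$ to accuracy $\epsilon/2$.

The abstraction from $G_j$ to $G_{j-1}$ drops the last binary digit of each continuous private coordinate. Merged observations have probability $1/2$ each. Let $c_j$ be the probability of one assignment to all chance coordinates in $G_j$. If leaves $s,s'$ agree on the public coordinates, they determine a play $h$. The players' private coordinates are disjoint, so $w(s)w(s')c_{j-1}=c_j$. With $f_0=0$, this gives
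$$E_j(s,s')=c_j\big(f_j(h)-f_{j-1}(h)\big). \tag{14}$$
All other entries are zero.

**Part 1.** Without a showdown, $|f_j-f_{j-1}|=O(2^{-j})$. Playing $G_j$ with this difference as the payoff is a simulator with stakes $O(2^{-j})$.

Moreover, $|(E_jy)(s)|\le O(2^{-j})e_y(s)$, where $e_y$ is the environment induced by $y$ and uniform chance. In this environment, Player 1's private observations are uniform, and no observation depends on Player 1's private coordinates. It is therefore regular. The same holds for Player 2, so (3) holds with $\delta_j=O(2^{-j})$.

With a showdown, write $f=f'+f''\mathrm{sgn}(h_a-h_b)$, and let $\sigma_j$ be the sign at level $j$. For $j\ge2$, the difference $f_j-f_{j-1}$ is a term of size $O(2^{-j})$ plus $f''_j(\sigma_j-\sigma_{j-1})$. The second term vanishes unless $h_a,h_b$ share a level-$(j-1)$ cell, an event of probability $2^{1-j}$. Simulate it by drawing all chance coordinates in advance, conditioned on this event, and multiplying the payoff by $2^{1-j}$. A hidden fair coin chooses which of the two terms to simulate, and the payoff is doubled. The stakes remain $O(2^{-j})$.

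To verify (3) for the second term, fix $s$ and Player 2's private chance coordinates. The sum of $y(s')$ over Player 2's hidden actions is at most 1. The contribution to $|(E_jy)(s)|$ is thus at most $O(2^{-j})$ times the probability of the chance coordinates in $s$. Since public moves come from fixed finite sets, that probability is a constant times the uniform environment, which is regular. An average of two regular environments is regular, so (3) again holds with $\delta_j=O(2^{-j})$.

In both cases,
$$\sum_jn_j\Big(1+\frac{\delta_j^2}{\epsilon^2}\Big)=O\Big(2^{Ld_0}\sum_j2^{jd+2(L-j)}\Big)=O\big(L\,\epsilon^{-d_0-\max\{d,2\}}\big).$$
Theorem 1 gives part 1.

**Part 2.** Chance draws $d_0$ public coordinates and $d$ coordinates private to Player 1, all uniformly. Player 1 then picks a sign, and Player 2 has no move. Divide the cube into cells of side $\tau$, each with an independent uniformly random sign. The payoff is the product of the chosen sign, the cell's sign, and the distance to the cell's boundary. It is bounded and Lipschitz with constants independent of $\tau$.

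The mean of this distance on each cell is $c\tau$, where $c>0$ depends only on $d_0+d$. An evaluation reveals at most one sign. If at most half the cells are evaluated, any output earns zero in expectation on the others, so its expected exploitability is at least $c\tau/2$. Taking $\tau=\Theta(\epsilon)$ with $c\tau/2>\epsilon$ proves the bound.

**Part 3.** Now only observations are merged. For the uniform environments, $W=O(1)$. Summing (14) over either player's leaves gives (6) with $\delta_j=O(2^{-j})$, since there are only constantly many action sequences and a showdown affects an $O(2^{-j})$ fraction of the terms.

A traversal of $E_j$ costs $O(2^{Ld_0+j(d_1+d_2)})$, which also bounds $n_j$. Theorem 2 uses $\tilde O(2^{L-j})$ such traversals. Since $d_1+d_2\ge1$, the total time is $\tilde O(2^{L(d_0+d_1+d_2)})$. □
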